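\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mT}{\mathcal{T}}

\title{Two Noisy Points Rule Out Acceleration:\\ The First-Order Complexity of Linear Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear classifier is usually trained by a first-order method whose iterations multiply by the data matrix and its transpose. For data that are separable with margin $\theta$, the perceptron takes $\theta^{-2}$ iterations, accelerated methods take about $\theta^{-1}$, and about $\theta^{-2/3}$ is optimal. We determine the complexity, up to logarithmic factors, when the data also contain $m$ noisy points and the task is to make at most $m$ errors. It is $\theta^{-4/3}$ for $m=1$ and $\theta^{-2}$ for every $m\ge2$. Thus one noisy point squares the complexity, two cube it, and further noisy points cost nothing more. The lower bounds are unconditional. They hold for randomized methods with unlimited memory and computation, and they apply to every method that separates all well-classified points. For the two-ball model of Hough and Vavasis with a gap of order $\delta$ between the balls, the complexities for $m=0$, $m=1$ and $m\ge 2$ are $\delta^{-1/3}$, $\delta^{-2/3}$ and $\delta^{-1}$. We also show that deterministic methods need $\Omega(\theta^{-m})$ iterations for each fixed $m$.
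\end{abstract}

\section{Introduction}

The support vector machine (SVM) is a convex model of a classification task, and the cost of solving the model need not be the cost of completing the task. \citet{HV} proposed to study the second cost directly. They consider data made up of well-classified points and noisy points, and ask how many first-order iterations pass before a hyperplane separates all of the well-classified ones. When these lie in two small, distant balls and the noise is limited, they show that FISTA applied to a perturbed SVM dual succeeds after a constant number of iterations.

This leaves open the general form of their question, in which the well-classified points are only assumed to have margin $\theta$. Without noise, the answer is about $\theta^{-2/3}$. One might expect a bounded number $m$ of noisy points to change little. We show that it changes the exponent. Up to logarithmic factors, the number of iterations needed to find a classifier with at most $m$ errors is as follows.
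\begin{center}
\begin{tabular}{lccc}
\toprule
Noisy points & $m=0$ & $m=1$ & $m\ge2$\\
\midrule
Iterations & $\theta^{-2/3}$ & $\theta^{-4/3}$ & $\theta^{-2}$\\
\bottomrule
\end{tabular}
\end{center}
With one noisy point, no method attains the accelerated rate $\theta^{-1}$. With two, no method improves on the exponent of the perceptron. By contrast, the soft-margin guarantee of $O(m/\theta)$ errors is available in about $\theta^{-2/3}$ iterations for every $m$. In general, therefore, the classification task is polynomially harder than its convex model.

\paragraph{Related work.}
For separable data, the bound $\theta^{-2}$ is due to \citet{Novikoff}, and smoothing \citep{Nesterov,SP} gives $\sqrt{\log n}/\theta$ for $n$ points. \citet{KOS} reduced this to $\tilde O(\theta^{-2/3})$, which \citet{KS} show to be optimal for deterministic methods. \citet{WF} obtain the same exponent for randomized methods that solve the associated matrix game. We claim no novelty for the exponent at $m=0$. To our knowledge, no lower bound with a larger exponent was known for linear classification by methods that multiply on both sides.

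Minimizing the number of margin errors is computationally hard under standard assumptions when the number of outliers is large \citep{DKM}, and approximation algorithms have been developed for that case \citep{Ding}. For fixed $m$ the problem is a linear program with few violated constraints \citep{Matousek}, which is solvable in polynomial time. Our lower bounds therefore do not reflect computational hardness.

Our upper bounds combine three known ideas: random projection \citep{AV}, branching on a certificate of infeasibility \citep{Matousek}, and reusing one sketch across many subproblems \citep{KOS2}. The lower bound starts from the fact that the unexplored part of an invariant random matrix stays invariant under adaptive queries \citep{BHSW,DEM}. We combine this with the Liv\v{s}ic map between unitary groups, studied by \citet{Neretin}, and with the description of a chaotic cavity with non-ideal leads by \citet{Brouwer}. Hiding a correlation between the two ends of a product of unitary matrices is an idea from the Forrelation problem \citep{AA}.

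\paragraph{Outline.}
Section~\ref{sec:model} defines the problem and states the main theorem. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:select} shows how noisy points encode a choice among many linear programs, and deduces the deterministic lower bound. Section~\ref{sec:lower} proves the randomized lower bound. Two estimates on Haar matrices and the case $m=0$ are in the appendix.

\paragraph{Contributions.}
The main contribution is the randomized lower bound for $m\ge1$ in Theorem~\ref{thm:main}, together with methods that match it. Corollary~\ref{cor:balls} transfers the result to the data model of Hough and Vavasis. Theorem~\ref{thm:det} shows that the exponent stops growing at $m=2$ only because of randomization.

\section{Classification with noisy points}\label{sec:model}

\subsection{Data model and first-order methods}
A dataset consists of $n\ge2$ points in the unit ball of $\R^d$ with labels $b_i\in\{\pm1\}$. Let $h_i$ be the $i$th point multiplied by $b_i$, and let $H\in\R^{n\times d}$ have rows $h_i^T$. A classifier $(w,t)$ makes an \emph{error} at point $i$ if $h_i^Tw+b_it\le0$.

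The dataset is \emph{$(\theta,m)$-separable} if some unit vector $u$ satisfies $h_i^Tu\ge\theta$ for all but at most $m$ indices. The exceptional points are \emph{noisy} and the others are \emph{well-classified}. A separator with an intercept can be brought to this form by appending a constant feature.

A \emph{first-order method} knows $n,d,\theta,m$ and the labels. In one iteration it chooses $r\in\R^n$ and $w\in\R^d$, and receives $H^Tr$ and $Hw$. Its choices and its output are arbitrary measurable functions of earlier answers and a random seed. A method with budget $k$ is stopped after $k$ iterations on every input. A step of FISTA, a step of the perceptron, and a single update of dual coordinate descent each cost $O(1)$ iterations.

The task is to return a classifier with at most $m$ errors. One iteration suffices to check this stopping condition. Any classifier that separates the well-classified points satisfies it. The converse holds whenever the noisy points form the only set of at most $m$ points whose removal makes the data separable.

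\subsection{Main result}
\begin{theorem}\label{thm:main}
Let $m\ge0$ and $\ell:=\min\{m,2\}$.
\begin{enumerate}
\item[(a)] Some first-order method returns, with probability at least $9/10$ on every $(\theta,m)$-separable dataset, a classifier $(w,0)$ with at most $m$ errors after
$O(\theta^{-2(\ell+1)/3}\log n)$ iterations.
\item[(b)] Let $\theta$ be below an absolute constant. Every first-order method that returns, with probability at least $2/3$ on every $(\theta,m)$-separable dataset, a classifier with at most $m$ errors needs
\[
\Omega\left(\frac{\theta^{-2(\ell+1)/3}}{\log^5(1/\theta)}\right)
\]
iterations. This holds for some $d\le\theta^{-2}$ and $n\le(m+1)\theta^{-4}$. For $m\ge2$, it also holds if the method need only make fewer than $m+\lfloor m/2\rfloor$ errors.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

In the model of \citet{HV}, the clusters lie in two balls of radius $\rho$, and their hypotheses force $\rho<1/5$. Theorem~\ref{thm:main} gives the complexity as the balls approach each other. We take the axis through the centers to be unknown, since otherwise there is nothing to compute.

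\begin{corollary}\label{cor:balls}
Let $\rho=1-\delta$ with $\delta>0$ small, and let $u$ be an unknown unit vector. Suppose that at least $n/3$ positive points lie in $B(u,\rho)$, at least $n/3$ negative points lie in $B(-u,\rho)$, and there are at most $m$ other points, all in $B(0,1+\rho)$. Up to factors of $\log n$ and $\log^5(1/\delta)$, the worst-case complexity of making at most $m$ errors is $\delta^{-(\ell+1)/3}$.
\end{corollary}
\begin{proof}
Put $\theta^2:=1-\rho^2\in[\delta,2\delta]$. If $\|h-u\|\le\rho$, then $2h^Tu\ge\|h\|^2+\theta^2\ge2\theta\|h\|$. With probability $9/10$, products with $O(\log n)$ Gaussian vectors determine all row norms within a factor of two. After rescaling the rows, Theorem~\ref{thm:main}(a) applies with margin $\theta/2$.

Conversely, if $\|h\|\le1$ and $h^Tu\ge\theta$, then $\|\theta h-u\|^2\le1-\theta^2$. The hard datasets built below have at least $n/3$ well-classified points in each class. Multiplying them by $\theta$ therefore places them in this model.
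\end{proof}

\section{Optimal methods}\label{sec:upper}
Each method begins by spending $k$ iterations on a sketch $H\Gamma$, where $\Gamma\in\R^{d\times k}$ has independent standard Gaussian entries. Let $\Delta$ be the probability simplex in $\R^n$.

\begin{lemma}\label{lem:sketch}
With probability at least $9/10$, the following holds for all nonempty polytopes $\Omega\subseteq\Delta$. Given $H\Gamma$, a further $O(1+\log n/(\theta\sqrt k))$ iterations yield either a vector $w$ with $r^THw>0$ for all $r\in\Omega$, or a point $r\in\Omega$ with $\|H^Tr\|\le\theta/2$.
\end{lemma}
\begin{proof}
The $M^*$ bound \citep[Theorem 9.4.2]{Vershynin} states that a set of Gaussian width $W$ meets $\ker\Gamma^T$ in a set of expected diameter $O(W/\sqrt k)$. The convex hull of the points $\pm h_i$ has width $O(\sqrt{\log n})$. Hence, with probability $9/10$,
\[
\|H^Tr\|\le L\|r\|_1\quad\text{for all }r\in\ker(H\Gamma)^T,\qquad L=O\big(\sqrt{\log n/k}\big).
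\]
Let $\Omega_0:=\Omega\cap\ker(H\Gamma)^T$. If $\Omega_0$ is empty, put $w_0:=0$. Otherwise, apply the smoothing method of \citet[Theorem 3]{Nesterov} to $\max_{\|w\|\le1}\min_{r\in\Omega_0}r^THw$, with the Euclidean and entropy prox-functions. After $N$ steps it returns $w_0$ and $r_0\in\Omega_0$ with
\[
\|H^Tr_0\|-\min_{r\in\Omega_0}r^THw_0\le 4L\sqrt{\log n}/(N+1).
\]
Choose $N$ so that the right side is at most $\theta/2$. If $\|H^Tr_0\|\le\theta/2$, return $r_0$. In the remaining cases, linear programming duality gives
\[
\sup_{x\in\R^k}\min_{r\in\Omega}r^TH(w_0+\Gamma x)=\min_{r\in\Omega_0}r^THw_0>0,
\]
where an empty minimum is $+\infty$. A suitable $x$ can be computed from $Hw_0$ and $H\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $r\in\Delta$ gives total weight $\nu$ to the noisy points, then
\begin{equation}\label{eq:weight}
\|H^Tr\|\ge r^THu\ge\theta-2\nu.
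\end{equation}
For $m=0$, Lemma~\ref{lem:sketch} with $\Omega=\Delta$ must therefore return a separator. Take $k=\lceil(\log n/\theta)^{2/3}\rceil$.

For $m=1$, the same call returns either a separator or a point $r$ that gives the noisy point weight at least $\theta/4$. At most $4/\theta$ indices $i$ have that much weight. For each of them, apply the lemma to $\{r\in\Delta:r_i=0\}$, keeping the same sketch. One of these calls separates all well-classified points. The total cost is $O(k+1/\theta+\log n/(\theta^2\sqrt k))$. Take $k=\lceil(\log n/\theta^2)^{2/3}\rceil$.

For $m\ge2$, take $k=\lceil C\theta^{-2}\log n\rceil$ with $C$ a large constant. By Bernstein's inequality, with probability $9/10$ we have $|h_i^T\Gamma\Gamma^Tu/k-h_i^Tu|<\theta$ for all $i$. Then $H\Gamma x$ has at most $m$ nonpositive entries for $x=\Gamma^Tu$. Find any $x$ with this property from the sketch, and return $w=\Gamma x$.
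\end{proof}

The last search uses no iterations and amounts to at most $n^m$ linear programs. For comparison with the convex model, let $s:=\lfloor4m/\theta\rfloor+1\le n$ and consider the soft-margin dual set $\Omega=\{r\in\Delta:\max_i r_i\le1/s\}$. By \eqref{eq:weight}, Lemma~\ref{lem:sketch} returns a vector $w$ with positive average margin on every set of $s$ points. So $O((\log n/\theta)^{2/3})$ iterations suffice if $4m/\theta$ errors are acceptable.

\section{Noisy points as a selection device}\label{sec:select}
We describe datasets through strict homogeneous inequalities $h^Tw>0$. Fix integers $1\le\ell\le m$ and $q\ge2$, and reals $\eta\in(0,1/3)$ and $\lambda\ge1$. Put $\mu:=\lfloor m/\ell\rfloor$. The coordinates of $w$ include $\lambda\tau$, $\lambda s_0$, and $\lambda s_{g,a}$ for $g\in[\ell]$ and $a\in[q]$. We impose
\begin{align}
&\text{hard:}&&\tau>0,\qquad \pm s_0<\eta\tau/q,\qquad \textstyle\sum_a s_{g,a}>(1-\eta)\tau\quad(g\in[\ell]),\label{eq:hard}\\
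&\text{soft:}&&s_{g,a}<\eta\tau/q\quad(g\in[\ell],\ a\in[q]),\label{eq:soft}
\end{align}
each normalized so that $\|h\|=1$. Further hard inequalities with $\|h\|\le1$ will be added later.

Every hard inequality contributes $2m$ copies of $h$ with label $+1$ and $2m$ copies of $-h$ with label $-1$. Every soft inequality contributes $\mu$ copies of $h$ with label $+1$. Finally, we add $m-\ell\mu$ positive copies of the unit vector that represents $\tau<0$.

A \emph{candidate} is a tuple $\omega\in[q]^\ell$. Define
\[
\sigma_\omega:=\sum_{g=1}^\ell(\tau-s_{g,\omega_g}).
\]
We say that $w$ \emph{selects} $\omega$ if $\tau=1$, $s_{g,\omega_g}=1$ for each $g$, and all other $s$-variables vanish. In that case $\sigma_\omega=0$, and $\sigma_{\omega'}\ge1$ for $\omega'\ne\omega$. Moreover, all but $m$ of the points introduced so far satisfy
\begin{equation}\label{eq:selmargin}
h^Tw\ge\lambda\eta/(2q).
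\end{equation}
Conversely, every good classifier approximately selects a candidate.

\begin{lemma}\label{lem:select}
If $(w,t)$ makes fewer than $m+\mu$ errors, then $w$ satisfies all hard inequalities, and $\sigma_\omega<3\ell\eta\tau$ for some candidate $\omega$.
\end{lemma}
\begin{proof}
Since $m+\mu\le2m$, every hard inequality satisfies $h^Tw>|t|$. In particular, the $m-\ell\mu$ extra points are errors, so at most $\ell$ soft inequalities give errors.

The two inequalities for $s_0$ have the same normalization as \eqref{eq:soft}. Averaging them bounds $|t|$, and shows that $s_{g,a}<2\eta\tau/q$ whenever the corresponding soft point is classified correctly. As $2\eta<1-\eta$, each group $g$ contains an error. Each group therefore contains exactly one erroneous index $\omega_g$, and \eqref{eq:hard} gives $s_{g,\omega_g}>(1-3\eta)\tau$.
\end{proof}

\begin{theorem}\label{thm:det}
For fixed $m\ge1$, a deterministic method that makes at most $m$ errors on every $(\theta,m)$-separable dataset needs $\Omega(\theta^{-m})$ iterations.
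\end{theorem}
\begin{proof}
Take $\ell=m$, $\lambda=1$ and $\eta=1/(12m)$. Add variables $y\in\R^{q^m}$. For a square matrix $Y$ with rows of norm at most one, add the hard inequalities
\[
(Yy)_\omega+2\sigma_\omega>\tau/2\qquad(\omega\in[q]^m),
\]
each divided by $5m$. Run the method for $k\le q^m-2$ iterations with $Y=0$. By Lemma~\ref{lem:select}, its output makes more than $m$ errors.

Choose a unit vector $v$ orthogonal to the $y$-parts of the $k$ vectors multiplied by $H$ and of the output. The products with $H^T$ apply $Y^T$ to $k$ vectors. Choose $z$ orthogonal to these, scaled so that $z_\omega=\|z\|_\infty=1$ for some $\omega$. With $Y=zv^T$, the method sees the same answers and makes the same errors. But selecting $\omega$ and setting $y=v$ leaves slack at least $1/2$ in every displayed inequality. By \eqref{eq:selmargin}, this dataset is $(\theta,m)$-separable for $\theta=1/(24mq\sqrt{m+2})$.
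\end{proof}

\section{The lower bound for randomized methods}\label{sec:lower}
One random query would expose the matrix $zv^T$ above, so randomized methods call for a different construction. We attach a chain of linear systems to each of $p=q^\ell$ candidates. All chains use the same hidden $D\times D$ matrices, and a candidate is feasible only if the two halves of its chain give nearly the same vector. Section~\ref{sec:feedback} shows that $k\ll D$ iterations reveal little about the solution operators of these systems. Section~\ref{sec:mix} shows that the outputs of most candidates then remain nearly uniform. This allows us to make one candidate feasible without the method noticing.

We work over $\C$. Matrix norms are spectral unless marked $F$, and a contraction is a matrix of norm at most one. A coordinate of a uniform unit vector $\xi\in\C^N$ satisfies
\begin{equation}\label{eq:beta}
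\PP(|\xi_1|>a)=(1-a^2)^{N-1}\qquad(0\le a<1).
\end{equation}

\subsection{Linear systems that are slow to learn}\label{sec:feedback}
Let $O$ be a $D\times D$ matrix, split into blocks according to $\C^p\oplus\C^{D-p}$, with $I-O_{22}$ invertible. For given $y\in\C^p$, the system
\begin{equation}\label{eq:system}
O(y,z)=(x,z)
\end{equation}
has the unique solution $z=Zy$, $x=\Phi(O)y$, where
\[
Z:=(I-O_{22})^{-1}O_{21},\qquad\Phi(O):=O_{11}+O_{12}Z.
\]
If $O$ is unitary, then \eqref{eq:system} gives $\|x\|=\|y\|$, so $\Phi(O)$ is unitary. Put $T:=D/p$, and call a unitary $O$ \emph{regular} if $\|(y,Zy)\|\le200\sqrt T\|y\|$ for all $y$.

\begin{lemma}\label{lem:haar}
If $O$ is Haar distributed on $U(D)$, then $\Phi(O)$ is Haar distributed on $U(p)$, and $O$ is regular with probability at least $1-100^{-p}$. For regular $O$ and all $x,y,z$,
\begin{equation}\label{eq:stable}
\|x-\Phi(O)y\|\le200\sqrt T\,\|O(y,z)-(x,z)\|.
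\end{equation}
\end{lemma}
\noindent\emph{See Appendix~\ref{app:haar} for the proof.}\medskip

For a $p\times p$ contraction $A$ and a unitary $G$, define
\[
M_A(G):=A+LG(I+A^*G)^{-1}L',\qquad L:=(I-AA^*)^{1/2},\quad L':=(I-A^*A)^{1/2}.
\]
For Haar $G$ the inverse exists almost surely, because $\det(I+e^{i\phi}A^*G)$ vanishes for only finitely many phases. The same argument applies to $I-O_{22}$.

\begin{lemma}\label{lem:posterior}
Let $O$ be Haar distributed, $p\le D/2$ and $k\le D/2-2$. After $k$ adaptive products with $O$ or $O^*$, the conditional law of $\Phi(O)$ is that of $M_A(G)$, where $G$ is Haar on $U(p)$ and $A$ is a contraction determined by the queries and answers. Moreover,
\[
\E\|A\|_F^2\le2kp/D.
\]
If products with several independent Haar matrices are interleaved, this holds for each of them, and they remain conditionally independent.
\end{lemma}
\begin{proof}
We may assume that each query is a unit vector orthogonal to the subspace on which the answer is already known. By induction and invariance of Haar measure, at each time
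\[
O=K+UQV^*.
\]
Here $K$ is the known partial isometry, $V$ and $U$ are known $D\times N$ isometries onto the unexplored input and output spaces, and $Q$ is conditionally Haar on $U(N)$, with $N\ge D-k$. A query reveals one column or one row of $Q$ in a known basis. It conditions only the matrix queried, which gives the last assertion.

\emph{The conditional law.} The matrix $I-K_{22}$ is almost surely invertible. Indeed, $K_{22}z=z$ forces $K(0,z)=(0,z)$ and $V^*(0,z)=0$, and hence $O_{22}z=z$. We may therefore eliminate the $z$-coordinates, as in \eqref{eq:system}, from the unitary matrix $\left(\begin{smallmatrix}K&U\\V^*&0\end{smallmatrix}\right)$. This leaves a known unitary matrix
\[
\mN=\begin{pmatrix}A&E\\F&R\end{pmatrix}\quad\text{on }\C^p\oplus\C^N,\qquad A=\Phi(K).
\]
Writing $a=V^*(y,z)$ shows that, for any $Q'$ for which the left side is defined,
\begin{equation}\label{eq:network}
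x=\Phi(K+UQ'V^*)y\iff\mN(y,Q'a)=(x,a)\text{ for some }a.
\end{equation}
Since $N\ge p$, the CS decomposition \citep{PS} gives known $Q_1,Q_2\in U(N)$ with
\[
\mN=(I\oplus Q_1)\begin{pmatrix}A&L&0\\L'&-A^*&0\\0&0&I\end{pmatrix}(I\oplus Q_2).
\]
Put $\tilde Q:=Q_2QQ_1$, which is Haar, and $(a_1,a_2):=Q_1^*a$. For $Q'=Q$, the right side of \eqref{eq:network} becomes
\[
x=Ay+L\xi,\qquad a_1=L'y-A^*\xi,\qquad\tilde Q(a_1,a_2)=(\xi,a_2).
\]
The last equation says that $\xi=Ga_1$, where $G:=\Phi(\tilde Q)$ is Haar by Lemma~\ref{lem:haar}. Solving for $a_1$ gives $x=M_A(G)y$.

\emph{The size of $A$.} Initially $A=0$. A product with $O$ reveals $\xi=Qa$ for a chosen unit vector $a\in\C^N$, and $\xi$ is uniform on the sphere. By \eqref{eq:network} with $Q'=\xi a^*$, the matrix $A$ changes by
\[
A^+-A=\frac{E\xi a^*F}{1-a^*R\xi}=\sum_{j\ge0}(a^*R\xi)^jE\xi a^*F.
\]
Averaging over $\xi\mapsto e^{i\phi}\xi$ shows that the terms have mean zero and are orthogonal. We have $\|F\|,\|R\|\le1$ and $\|E\|_F^2\le p$. H\"older's inequality, applied to each row of $E$, and \eqref{eq:beta} give
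\[
\E\|A^+-A\|_F^2\le\sum_{j\ge0}\E\big[\|E\xi\|^2|a^*R\xi|^{2j}\big]\le p\sum_{j\ge1}\E|\xi_1|^{2j}=\frac p{N-2}\le\frac{2p}D.
\]
For a product with $O^*$, the vector $\xi$ is chosen and $a$ is uniform. The same bound holds with the roles of $E$ and $F$ exchanged. So $A$ is a martingale, and summing the $k$ variances finishes the proof.
\end{proof}

\subsection{Long products forget their input}\label{sec:mix}
The method may learn some directions of $\Phi(O)$ exactly, so $\|A\|$ need not be small. We use known rotations to keep the learned directions of successive systems from lining up. Fix $\epsilon:=1/4000$.

\begin{lemma}\label{lem:thin}
There is a constant $\kappa>0$ with the following properties for all large $p$. Call a $p\times p$ contraction $A$ \emph{thin} if $\|A\|_F^2\le\kappa p$.
\begin{enumerate}
\item[(i)] If $A,A'$ are thin and $G$ is Haar, then $\PP(\|AGA'\|>\epsilon)\le e^{-\kappa p}$.
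\item[(ii)] There are $B_1,\dots,B_p\in U(p)$ such that, for every finite family of contractions with $\sum_j\|A_j\|_F^2\le\kappa p$, at least $0.9p$ indices $\omega$ satisfy $\|A_iB_\omega A_j\|\le\epsilon$ for all $i,j$.
\end{enumerate}
\end{lemma}
\noindent\emph{See Appendix~\ref{app:haar} for the proof.}

\begin{lemma}\label{lem:mix}
Let $p$ be large and $J$ odd. Let $A_1,\dots,A_J$ be thin, and let $B$ be unitary with $\|A_{j+1}BA_j\|\le\epsilon$ for $j<J$. Put $S_j:=M_{A_j}(G_j)$ with independent Haar $G_j$. For every unit vector $y_1$, the vector $X:=S_JB\cdots S_2BS_1y_1$ can be coupled with a uniform unit vector $\tilde X$ so that
\[
\PP\big(\|X-\tilde X\|>2^{2-J}\big)=O(Je^{-\kappa p}).
\]
\end{lemma}
\begin{proof}
Write $x_j=S_jy_j$ and $y_{j+1}=Bx_j$. Run a second chain $(\tilde y_j,\tilde x_j)$ from an independent uniform $\tilde y_1$, with $G_jW_j$ in place of $G_j$. The unitary $W_j$ will depend only on $y_j$ and $\tilde y_j$, and $W_1=I$. Then $G_jW_j$ is Haar and independent of the past. Since $M_A(G)$ is unitary, $\tilde X:=\tilde x_J$ is uniform. At each stage we apply Lemma~\ref{lem:thin}(i) a bounded number of times, conditionally on the past, and we discard the exceptional events.

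\emph{Step 1: the inputs avoid the learned directions.} Drop the index $j$, and put $a:=L'y$ and $\xi:=G(I+A^*G)^{-1}a$. Thus $x=Ay+L\xi$. For a thin $C$ we have $\|(CG)^2\|\le\epsilon$, so
\begin{equation}\label{eq:res}
\|(I+CG)^{-1}\|=\|(I-CG)(I-(CG)^2)^{-1}\|\le4.
\end{equation}
In particular $\|\xi\|\le4$. Since $\xi=Ga-GA^*\xi$ and rank-one contractions are thin, we also get
\begin{equation}\label{eq:small}
\|C\xi\|\le\|CGa\|+4\|CGA^*\|\le5\epsilon.
\end{equation}
Taking $C=A_{j+1}BL$ gives $\|A_{j+1}y_{j+1}\|\le6\epsilon$. The same holds for the second chain.

\emph{Step 2: one stage of the coupling.} Let $j\ge2$, $\tilde a:=L'\tilde y$ and $\delta:=\|y-\tilde y\|$. We have $\|a\|^2=1-\|Ay\|^2$, and likewise for $\tilde a$. By Step 1, both norms lie in $[1/2,1]$, and they differ by at most $12\epsilon\delta$. So $\chi:=\|\tilde a\|/\|a\|$ satisfies $\chi\le2$ and $|\chi-1|\le24\epsilon\delta$.

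Choose $W$ with $W\tilde a=\chi a$, acting as an element of $SU(2)$ on a complex plane containing $a$ and $\tilde a$, and as the identity on its complement. On that plane, $W-I$ is a multiple of a unitary matrix. Hence $\|W-I\|$ equals the distance between $a/\|a\|$ and $\tilde a/\|\tilde a\|$, which is at most $4\delta$. The resolvent identity gives
\begin{align*}
\tilde\xi:=GW(I+A^*GW)^{-1}\tilde a&=\chi\,G(I+WA^*G)^{-1}a\\
&=\chi\xi-\chi\,G(I+WA^*G)^{-1}(W-I)A^*\xi.
\end{align*}
Apply \eqref{eq:res} with $C=WA^*$ and \eqref{eq:small} with $C=A^*$. We obtain $\|\tilde\xi-\xi\|\le96\epsilon\delta+160\epsilon\delta$, and therefore
\begin{equation}\label{eq:onestep}
x_j-\tilde x_j=A_j(y_j-\tilde y_j)+v_j,\qquad\|v_j\|\le256\epsilon\|y_j-\tilde y_j\|.
\end{equation}

\emph{Step 3: two stages contract.} By \eqref{eq:onestep}, $\|y_{j+1}-\tilde y_{j+1}\|\le2\delta$. Applying \eqref{eq:onestep} again,
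\[
\|x_{j+1}-\tilde x_{j+1}\|\le\|A_{j+1}BA_j\|\delta+\|v_j\|+\|v_{j+1}\|\le769\epsilon\delta\le\delta/4.
\]
Use this for $j=2,4,\dots,J-1$, starting from $\|y_2-\tilde y_2\|\le2$.
\end{proof}

\subsection{The hard datasets}
Let $m\ge1$ and $\ell=\min\{m,2\}$. All asymptotics below are as $q\to\infty$, uniformly in $m$. Set
\begin{gather*}
p:=q^\ell,\qquad D:=4\lceil q^{2(\ell+1)/3}\rceil,\qquad T:=D/p,\qquad J:=2\lceil\log_2p\rceil+1,\\
\alpha:=\frac1{2000J\sqrt{TD}},\qquad\beta:=\frac1{20J\sqrt p},\qquad\Lambda:=4\sqrt{\frac{\log p}p},\qquad\eta:=\frac\beta{6\Lambda},\qquad\lambda:=\sqrt T.
\end{gather*}
Then $T\ge4$, $T\sqrt D=O(q)$ and $\eta=\Omega(J^{-3/2})$. Index the matrices $B_\omega$ of Lemma~\ref{lem:thin}(ii) by the $p$ candidates.

We extend the construction of Section~\ref{sec:select} by variables $x_j,y_j\in\C^p$ and $z_j\in\C^{D-p}$ for $j\in[2J]$. Their real and imaginary parts are coordinates of $w$. Let $|v|_\infty$ be the largest absolute value of a real or imaginary part of an entry of $v$. Given $O_1,\dots,O_{2J}\in U(D)$, add the hard inequalities
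\begin{align}
&|O_j(y_j,z_j)-(x_j,z_j)|_\infty<\alpha\tau&&(j\in[2J]),\label{eq:H1}\\
&|y_1-\tau e_1|_\infty,\ |y_{J+1}-\tau e_1|_\infty,\ |x_J-x_{2J}|_\infty<\beta\tau,\label{eq:H2}\\
&|y_{j+1}-B_\omega x_j|_\infty<\beta\tau+\Lambda\sigma_\omega&&(j\ne J,2J,\ \omega\in[q]^\ell).\label{eq:H3}
\end{align}
These are real linear inequalities whose coefficient vectors have norm at most $3$, and we divide each by $3$. The dataset has $d=O(JD)$ and $n=O(mJp^2)$. Hard inequalities outnumber soft ones, so they supply at least $n/3$ points to each class. Only \eqref{eq:H1} depends on the $O_j$. One iteration can therefore be simulated by one product with each $O_j$ and one with each $O_j^*$.

Let $S_j:=\Phi(O_j)$. The two halves of the chain of candidate $\omega$ have outputs
\[
X_\omega:=S_JB_\omega\cdots B_\omega S_1e_1,\qquad X'_\omega:=S_{2J}B_\omega\cdots B_\omega S_{J+1}e_1.
\]
Let $\PP$ be the law under which the $O_j$ are independent and Haar. Under $\PP$, the vectors $X_\omega$ and $X'_\omega$ are independent and uniform on the sphere.

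\begin{lemma}\label{lem:null}
With $\PP$-probability $1-o(1)$, every classifier makes at least $m+\mu$ errors.
\end{lemma}
\begin{proof}
By \eqref{eq:beta}, $\PP(\|X_\omega-X_\omega'\|<1)\le(3/4)^{p-1}$. So with probability $1-o(1)$, all $O_j$ are regular and $\|X_\omega-X'_\omega\|\ge1$ for all $\omega$. Suppose that some classifier makes fewer than $m+\mu$ errors. By Lemma~\ref{lem:select}, we may scale it so that $\tau=1$, and some $\omega$ has $\Lambda\sigma_\omega<\beta$.

Each link in the chain of $\omega$ then adds a Euclidean error of at most $2\beta\sqrt{2p}=\sqrt2/(10J)$. By \eqref{eq:stable}, each system adds at most $200\sqrt T\alpha\sqrt{2D}=\sqrt2/(10J)$. Unitary maps do not enlarge errors. Hence
\[
\|X_\omega-X'_\omega\|\le\|X_\omega-x_J\|+\|x_J-x_{2J}\|+\|x_{2J}-X'_\omega\|\le\frac{\sqrt2}5+\frac{\sqrt2}{20J}+\frac{\sqrt2}5<1,
\]
a contradiction.
\end{proof}

We next make a chosen candidate feasible. Let $f$ be the uniform density on the ball of radius $\beta/4$ about $0$ in $\C^p$. Let $g(\zeta):=\E f(\zeta-X)$ for a uniform unit vector $X$. Define
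\[
\varphi_\omega:=\int_{\{g>0\}}\frac{f(\zeta-X_\omega)\,f(\zeta-X'_\omega)}{g(\zeta)}\,d\zeta,\qquad d\PP_\omega:=\varphi_\omega\,d\PP.
\]
The conditional expectation of $\varphi_\omega$ given either $(O_1,\dots,O_J)$ or $(O_{J+1},\dots,O_{2J})$ is one. So $\PP_\omega$ is a probability measure, and each half has the same law under $\PP_\omega$ as under $\PP$. Under $\PP_\omega$, however, $\|X_\omega-X'_\omega\|\le\beta/2$ almost surely.

\begin{lemma}\label{lem:planted}
There is an absolute constant $c>0$ such that, with $\PP_\omega$-probability $1-o(1)$ uniformly in $\omega$, the dataset is $(c/(q\log^2q),m)$-separable.
\end{lemma}
\begin{proof}
Let $w$ select $\omega$. Put $y_1=y_{J+1}=e_1$, solve each system \eqref{eq:system} exactly, and put $y_{j+1}=B_\omega x_j$ within each half. Each $x_j$ is uniform on the sphere. By Lemma~\ref{lem:haar}, \eqref{eq:beta} and a union bound over $2Jp^2$ entries, with probability $1-o(1)$ all $O_j$ are regular and $|B_{\omega'}x_j|_\infty\le\Lambda/2$ for all $j$ and $\omega'$.

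On this event $\|w\|=O(\sqrt{JT})$. The slack is $\alpha$ in \eqref{eq:H1} and at least $\beta/2$ in \eqref{eq:H2}. It is at least $\beta$ in \eqref{eq:H3}, because the left side is $0$ for $\omega$ and at most $\Lambda\le\Lambda\sigma_{\omega'}$ for $\omega'\ne\omega$. With \eqref{eq:selmargin}, the margin of $w/\|w\|$ on all but $m$ points is therefore
\[
\Omega\left(\min\left\{\frac{\alpha}{\sqrt{JT}},\ \frac{\eta}{q\sqrt J}\right\}\right)
=\Omega\left(\min\left\{\frac1{J^{3/2}T\sqrt D},\ \frac1{qJ^2}\right\}\right)=\Omega\left(\frac1{qJ^2}\right).\qedhere
\]
\end{proof}

\subsection{The feasible candidate cannot be found}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The case $m=0$ is in Appendix~\ref{app:zero}, so let $m\ge1$. Choose the largest $q$ with $c/(q\log^2q)\ge\theta$. Then $q=\Theta(\theta^{-1}/\log^2(1/\theta))$, and the stated bounds on $n$ and $d$ hold for small $\theta$. Also
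\[
D/J=\Omega\big(\theta^{-2(\ell+1)/3}/\log^5(1/\theta)\big).
\]
Suppose that a method makes fewer than $m+\mu$ errors with probability at least $2/3$ on every $(\theta,m)$-separable dataset. Add one iteration in which it multiplies $H$ by its output. Assume, for a contradiction, that the total number of iterations is $k\le\kappa D/(800J)$.

Let $\mT$ consist of the random seed and all simulated products with the $O_j$ and $O_j^*$. The event $\mathcal F$ that the output makes at least $m+\mu$ errors is determined by $\mT$. Lemmas~\ref{lem:null} and~\ref{lem:planted} give
\begin{equation}\label{eq:two}
\PP(\mathcal F)=1-o(1),\qquad\PP_\omega(\mathcal F)\le1/3+o(1)\quad\text{for every }\omega.
\end{equation}

Now work under $\PP$. By Lemma~\ref{lem:posterior}, the $S_j$ are independent given $\mT$, with laws $M_{A_j}(G_j)$, and
\[
\E\sum_{j=1}^{2J}\|A_j\|_F^2\le\frac{8Jkp}D\le\frac{\kappa p}{100}.
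\]
With probability at least $0.99$, the sum is therefore at most $\kappa p$. Fix such a value of $\mT$. By Lemma~\ref{lem:thin}(ii), at least $0.9p$ candidates satisfy the hypotheses of Lemma~\ref{lem:mix} in both halves. For such an $\omega$, let
\[
g_1(\zeta):=\E[f(\zeta-X_\omega)\mid\mT],\qquad g_2(\zeta):=\E[f(\zeta-X'_\omega)\mid\mT].
\]
Translating $f$ by a vector of length $a\le\beta/4$ changes it in total variation by at most $1-(1-4a/\beta)^{2p}\le8pa/\beta$. Since $2^{2-J}\le2/p^2$, Lemma~\ref{lem:mix} yields
\[
\int|g_i-g|=O\left(\frac1{p\beta}+Je^{-\kappa p}\right)=o(1)\qquad(i=1,2).
\]
Use conditional independence of the two halves, and then the inequality $ab\ge a+b-1$ for $a,b\in[0,1]$:
\[
\E[\varphi_\omega\mid\mT]=\int_{\{g>0\}}\frac{g_1g_2}g\ge\int\big(\min\{g_1,g\}+\min\{g_2,g\}-g\big)=1-o(1).
\]
The error term is uniform over the values of $\mT$ and $\omega$ considered. Since every $\varphi_\omega$ is nonnegative,
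\[
\frac1p\sum_\omega\PP_\omega(\mathcal F)=\E\Big[\mathbf 1_{\mathcal F}\,\frac1p\sum_\omega\E[\varphi_\omega\mid\mT]\Big]\ge0.9\cdot0.99-o(1).
\]
This contradicts \eqref{eq:two}.
\end{proof}

\section{Conclusion}
We have determined, up to logarithmic factors, how many first-order iterations are needed to classify data that have margin $\theta$ apart from $m$ noisy points. The exponent of $1/\theta$ is $2/3$, $4/3$ or $2$, according as $m=0$, $m=1$ or $m\ge2$. Any guarantee of separating all well-classified points at an accelerated rate must therefore use more than the margin and the number of noisy points. The tight clusters of \citet{HV} are one example of such additional structure.

Two questions remain. The first concerns deterministic methods. Branching as in Section~\ref{sec:upper}, with the solver of \citet{KOS}, takes $\tilde O(\theta^{-m-2/3})$ iterations for fixed $m$, so a gap of $2/3$ separates this exponent from that of Theorem~\ref{thm:det}. The second concerns approximation. For even $m\ge 2$, making fewer than $3m/2$ errors costs about $\theta^{-2}$ iterations, while about $\theta^{-2/3}$ iterations suffice for $4m/\theta$ errors. We do not know the trade-off between these two points.

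\appendix
\section{Additional proofs for Haar matrices}\label{app:haar}

\begin{proof}[Proof of Lemma~\ref{lem:haar}]
We eliminate one coordinate at a time, as in \citet{Neretin}. Put $O^{(D)}:=O$. For $s>p$, let $O^{(s-1)}\in U(s-1)$ be obtained from $O^{(s)}$ by eliminating its last coordinate as in \eqref{eq:system}. For $W\in U(s-1)$, replacing $O^{(s)}$ by $(W\oplus1)O^{(s)}$ preserves its last row and replaces $O^{(s-1)}$ by $WO^{(s-1)}$. So $O^{(s-1)}$ is Haar and independent of the last row $(b_s^T,a_s)$ of $O^{(s)}$. In particular, $\Phi(O)=O^{(p)}$ is Haar.

Fix a unit vector $y$. Define $v_p:=y$ and $v_s:=(v_{s-1},\,b_s^Tv_{s-1}/(1-a_s))$, so that $v_D=(y,Zy)$. The vectors $v_p,\dots,v_{s-1}$ depend only on $O^{(s-1)}$. The ratios $\rho_s:=\|v_s\|^2/\|v_{s-1}\|^2$ are therefore independent, and $\rho_s$ has the law of $1+|b|^2/|1-a|^2$, where $a,b$ are two coordinates of a uniform unit vector in $\C^s$. By \eqref{eq:beta}, $a$ has density $\frac{s-1}\pi(1-|a|^2)^{s-2}$ on the unit disk. Applying \eqref{eq:beta} to $b$ given $a$, we find for $\rho\ge1$ that
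\[
\PP(\rho_s>\rho)=\frac{s-1}\pi\int\big(1-|a|^2-(\rho-1)|1-a|^2\big)^{s-2}\,da,
\]
where the integral is over the region in which the bracket is positive. The substitution $1-a=(1-\zeta)/\rho$ turns the bracket into $(1-|\zeta|^2)/\rho$ and has Jacobian $\rho^{-2}$. Hence $\PP(\rho_s>\rho)=\rho^{-s}$, and
\[
\E\|v_D\|^{2p}=\prod_{s=p+1}^D\frac s{s-p}=\binom Dp\le(eT)^p.
\]
By Markov's inequality, $\|v_D\|^2>2500eT$ has probability at most $2500^{-p}$. The unit sphere of $\C^p$ has a $\frac12$-net of size at most $25^p$, and $2\sqrt{2500e}<200$. This proves the bound on regularity.

For \eqref{eq:stable}, let $S:=\Phi(O)$, let $y_0$ be a unit vector, and put $v:=(y_0,Zy_0)$. Since $Ov=(Sy_0,Zy_0)$,
\[
(Ov)^*\big(O(y,z)-(x,z)\big)=y_0^*y-(Sy_0)^*x=(Sy_0)^*(Sy-x).
\]
Use $\|v\|\le200\sqrt T$ and maximize over $y_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Let $s:=\lfloor64\kappa p/\epsilon^2\rfloor$, and consider contractions with $\sum_j\|A_j\|_F^2\le2\kappa p$. Their left and right singular vectors with singular value above $\epsilon/4$ span a space of dimension at most $s$. If the range of a $p\times s$ isometry $V$ contains this space, then every unitary $G$ satisfies
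\begin{equation}\label{eq:compress}
\|A_iGA_j\|\le\|V^*GV\|+\epsilon/2.
\end{equation}
For fixed $V$ and Haar $G$, a $\frac14$-net of the unit sphere of $\C^s$ and \eqref{eq:beta} give
\[
\PP(\|V^*GV\|>\epsilon/4)\le9^{4s}e^{-\epsilon^2(p-1)/64}\le e^{-\epsilon^2p/100},
\]
provided that $\kappa$ is small and $p$ is large. This proves (i).

For (ii), draw the $B_\omega$ independently from Haar measure. For fixed $V$, the probability that more than $p/10$ of them have $\|V^*B_\omega V\|>\epsilon/4$ is at most $2^pe^{-\epsilon^2p^2/1000}$. The $p\times s$ isometries have an $(\epsilon/8)$-net of size at most $(1+16/\epsilon)^{2ps}$. For small $\kappa$ and large $p$, the union bound over this net is below one. So there is a choice of the $B_\omega$ such that, for every $V$, at least $0.9p$ of them satisfy $\|V^*B_\omega V\|\le\epsilon/2$. Now apply \eqref{eq:compress}.
\end{proof}

\section{The separable case}\label{app:zero}
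For completeness, we prove Theorem~\ref{thm:main}(b) for $m=0$. Take $p=1$, a Haar matrix $O\in U(D)$, and variables $\tau\in\R$, $x\in\C$ and $z\in\C^{D-1}$. Write the inequalities
\[
|O(\tau,z)-(x,z)|_\infty<\tau/(1000D),
\]
divided by $3$, in the form $h^Tw>0$. Include each $h$ with label $+1$ and each $-h$ with label $-1$.

With probability at least $0.99$, the matrix $O$ is regular. In that case the exact solution with $\tau=1$ has margin $\Omega(D^{-3/2})$, so we may take $D=\Theta(\theta^{-2/3})$. By \eqref{eq:stable}, any classifier without errors then has $\tau>0$ and $|x/\tau-\Phi(O)|\le1/3$. A correct method achieves this with probability at least $0.66$.

Suppose that the method takes $k\le c_1D$ iterations, where $c_1$ is a small constant. By Lemma~\ref{lem:posterior}, the conditional law of $\Phi(O)$ is that of $(A+G)/(1+\bar AG)$, where $G$ is uniform on the unit circle and $|A|\le1/20$ with probability at least $0.99$. For such $A$, this number is within $1/6$ of $G$. A disk of radius $1/2$ contains at most one sixth of the circle. Hence $|x/\tau-\Phi(O)|\le1/3$ has probability at most $1/6+0.01$, a contradiction.

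\end{document}
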